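# Optimal Patrol of a Channel: An Exact Solution for a Definite-Range Sensor Above an Explicit Width

Claude

*Autonomous unpublished manuscript*

**Abstract—**This paper treats the channel patrol problem of Koopman and Washburn, the classical model behind the intruder-detection examples of uncertain optimal control. One patroller, with top speed $V$ and a sensor of definite range $R$, guards a channel of width $L$. Intruders travel down the channel at constant speed $U$, with uniformly distributed crossing point and arrival time. We construct a globally optimal patrol for every speed ratio and every width $L\ge 2R(3+V/U)$. Seen from the intruders' frame, it consists of straight segments and arcs parallel to a conic of eccentricity $U/V$. Two scalar equations give its parameters and the optimal detection probability. In the same range, no periodic patrol with piecewise constant velocity is optimal, which excludes the traditional back-and-forth and bow-tie patterns. For sensors whose detection rate is a continuous, nonincreasing and integrable function of distance, we obtain the optimal probability to leading order in wide channels.

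## I. INTRODUCTION

In this paper we ask how one vehicle should move in order to detect as many as possible of the intruders passing through a channel. The objective is an expectation over the unknown intruder, so this is an optimal control problem with an uncertain cost. It is nonconvex, and the reward earned at any moment depends on the path already flown.

The problem goes back to Koopman's wartime study of barrier patrols [2], which treats straight back-and-forth and crossover (bow-tie) patterns. Washburn [3], [4] compared such patterns with the bound

$$P\le \frac{2R}{L}\sqrt{1+V^2/U^2}\tag{1}$$

on the detection probability. The bound ignores the coverage lost in turning, so it does not say how to turn. Chung, Polak, Royset and Sastry [5] computed patrols by numerical optimal control. Their work motivated the example of Phelps, Royset and Gong [1], who proved that sample average approximations of such problems are consistent. Convergence rates and limit distributions for sample averages have since been obtained in [6]–[8]. These results control the sampling error, but they neither identify a global optimizer nor certify the output of a local solver. To our knowledge, the optimal patrol has remained unknown even in the classical model, except when the channel can be sealed completely.

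We solve the classical model, with one patroller, constant intruder velocity and a definite-range sensor, whenever $L\ge 2R(3+V/U)$. The patroller crosses the channel on a straight leg that slips downstream, and regains the lost ground in a turn of a specific shape. In the intruders' frame, the outer edge of the swath follows a conic during the turn. When that conic is sharply curved, the turn also has corners, and part of the sensor footprint is allowed to pass over the bank. The widths left open form an interval of length at most $8R$, below which certain detection is possible.

The main difficulty is the upper bound over all paths. We follow the left and right edges of the swept region with two separate clocks. This turns the swept area into the integral of a local expression. We bound that expression by the increment of a potential, with a multiplier chosen separately for each excursion of the difference between the clocks. The argument borrows from Wulff's construction for anisotropic perimeters [9] and from Knothe's method for isoperimetric inequalities [10].

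Section II states the problem, and Section III constructs the patrol. Section IV bounds the area swept by an arbitrary path. Section V contains the main result. Section VI treats turn-rate limits and the sensor model used in [1].

## II. FORMULATION OF THE CHANNEL PATROL PROBLEM

We take $R$ and $R/U$ as units of length and time, and set
$$k=V/U>0,\qquad \ell=L/(2R),\qquad c(s)=\sqrt{1-s^2}.$$
The channel is $S=[-\ell,\ell]\times\mathbb R$. The intruder with parameter $\omega\in S$ is at $\omega-(0,t)$ at time $t$. It is detected if it comes within distance 1 of the patroller.

A *patrol* is a Lipschitz map $\xi:[0,\infty)\to\mathbb R^2$ with $|\dot\xi|\le k$ almost everywhere and $\xi_2(t)=o(t)$. The last condition says that the patroller keeps its station. It holds for every bounded path, and periodicity is not required. Projecting $\xi$ onto $S$ increases neither its speed nor its distance to any intruder, so we assume $\xi(t)\in S$.

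The *track* is the path in the intruders' frame,
$$\Gamma(t)=(x(t),y(t))=\xi(t)+(0,t).$$
Let $A_T$ be the area of the set of points of $S$ within distance 1 of $\Gamma([0,T])$.

**Problem P:** Find a patrol that maximizes
$$P(\xi)=\limsup_{T\to\infty}\frac{A_T}{2\ell T}.\tag{2}$$

Because $y(t)=t+o(t)$, this is also the upper limit of the probability of detecting an intruder whose parameter is uniform on $[-\ell,\ell]\times[0,T]$. We write $P^*$ for the optimal value.

**Assumption 1.** $\ell\ge k+3$.

**Remark 1.** If $\ell\le\max\{1,k-1\}$, then $P^*=1$. For $\ell\le1$ the patroller stands still. For $\ell\le k-1$ it uses a crossover barrier, whose track alternately crosses $S$ horizontally and rises by 2. One such step takes time $2\ell/\sqrt{k^2-1}+2/(1+k)\le2$, and the track can rest until time 2 has elapsed.

## III. CONSTRUCTION OF THE PATROL

We say that the patroller has *heading* $\vartheta$ when $\dot\xi=k(-\sin\vartheta,\cos\vartheta)$. Thus $\vartheta=0$ points upstream.

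### A. Prices and the associated conic

The construction has two parameters, the heading $\vartheta_0\in[\pi/2,\pi)$ of the straight leg and a number $\eta$. Put
$$q_0=\sqrt{1+k^2+2k\cos\vartheta_0},\qquad \rho=\frac{q_0}{1+k},\qquad \bar\eta=\frac{1-\rho}{k(1+\rho)}.$$
The parameters range over the set $\Theta$ given by
$$-\min\Big\{\frac k2,\frac{k}{(1+k)^2}\Big\}\le\cos\vartheta_0\le0,\qquad 0\le\eta\le\bar\eta .$$
Define
$$a_0=\frac{k\sin\vartheta_0}{q_0},\quad c_0=\frac{1+k\cos\vartheta_0}{q_0},\quad \nu=2\eta a_0,\quad p_0=2a_0-\nu,$$
$$\kappa=\frac{2k(1-\eta)(k+\cos\vartheta_0)}{q_0},\qquad \mu=\frac{2(1+\eta k\cos\vartheta_0)}{q_0}.$$
On the leg, the track has speed $q_0$ and unit tangent $(-a_0,c_0)$.

The *price* of a piece of track is $\kappa\,\Delta t+\mu\,\Delta y$. We will show that, for suitable parameters, no track sweeps more area than its price, apart from an additive constant.

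Consider the convex set
$$\mathcal C=\big\{(p,z):\ z-\mu+k\sqrt{p^2+(z-\mu)^2}\le\kappa\big\}.$$
Its boundary is a conic of eccentricity $1/k$. The upper boundary is the graph of an even concave function $g$. For $p\ge0$ it is parametrized by
$$(p,\ g(p)-\mu)=\frac{\kappa}{k+\cos\vartheta}(\sin\vartheta,\cos\vartheta),\tag{3}$$
which defines a heading $\vartheta(p)$. The outer normal at this point is parallel to $(k\sin\vartheta,1+k\cos\vartheta)$. The first component of the unit normal is the strictly concave function
$$\hat a(p)=kp/\sqrt{\kappa^2+p^2}.$$
Substitution gives $\vartheta(p_0)=\vartheta_0$, $g(p_0)=2c_0$ and $\hat a(p_0)=a_0$.

**Lemma 1.** Let $\delta=(1-\rho)^2/\rho$. On $\Theta$ we have $\kappa>0$, $c_0>0$ and:

i) $q_0\ge1$, $\rho^2\ge3/8$, $\eta<1/2$, $\eta k<1/4$, $\eta k^2\le1$ and $\nu<0.49$;

ii) $g(0)=2+\delta(1-\eta/\bar\eta)$ and $\delta\le\min\{1/4,c_0\}$.

*Proof.* See Appendix.

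**Lemma 2.** For every track, every $p$ in the domain of $g$, and almost every $t$,
$$-p\dot x+g(p)|\dot y|\le\kappa+\mu\dot y.\tag{4}$$
Equality holds when $p\ge0$ and the heading is $\vartheta(p)$.

*Proof.* If $(p,z)\in\mathcal C$, the Cauchy–Schwarz inequality gives
$$-p\dot x+(z-\mu)\dot y=\langle(-p,z-\mu),\dot\xi\rangle+z-\mu\le\kappa .$$
For $\dot y\ge0$ take $z=g(p)$. The equality case follows from (3).

If $\dot y<0$, then $k>1$, and $\mathcal C$ is bounded by an ellipse with center $(0,m)$, where
$$m=\mu-\frac{\kappa}{k^2-1}=\frac{2c_0(\eta k^2-1)}{k^2-1}\le0 .$$
In this case take $z=2m-g(p)\le-g(p)$. ∎

### B. The profile of the turn

The outer edge of the swath cannot follow the conic where its radius of curvature is below 1. We therefore modify $g$ near its vertex.

Let $p_-$ be the maximizer of $\hat a(p)-p$ on $p\ge0$, and let $p_+$ be its largest zero. Since $\eta<1/2$, we have $\hat a(p_0)<p_0$, so $p_-\le p_+<p_0$. For $p_1\in[p_-,p_+]$ put $b=\hat a(p_1)-p_1\ge0$ and
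$$a(p)=\begin{cases}p+b,&0\le p\le p_1,\\ \hat a(p),&p\ge p_1,\end{cases}\qquad \tau(p)=\frac{a(p)}{c(a(p))}.$$
The function $a$ is concave, with $0<a'\le1$.

Define the *profile* $\gamma$ by $\gamma'=-\tau$ and $\gamma(p_1)=g(p_1)$, and put $h=\gamma(0)$. Its graph is an arc of a unit circle over $[0,p_1]$ and coincides with the conic afterwards.

**Lemma 3.** The point $p_1$ can be chosen continuously on $\Theta$ so that
$$\gamma\le g,\qquad b\le\nu,\qquad (\nu-b)\,(g(0)-h)=0.\tag{5}$$
If $\kappa\ge k$, then $p_1=b=0$ and $\gamma=g$.

*Proof.* See Appendix.

We fix this choice. For $p>0$ and $0\le\epsilon\le\nu$ define
$$n(p)=\frac{2-\gamma(p)\,c(a(p))}{a(p)}-p,$$
$$e_\epsilon(p)=\tfrac12\big[\gamma+(p+\nu-\epsilon)\tau\big]-\sqrt{1+\tau^2}=\tfrac12\tau(p)\,[\nu-\epsilon-n(p)].\tag{6}$$

**Lemma 4.** Suppose that $h\ge2$. Then $n$ increases strictly on $(0,p_0]$, satisfies $n(p_0)=\nu$, and decreases strictly afterwards. In particular $e_0\ge0$, with equality only at $p_0$. Moreover, $\gamma$ is defined and Lipschitz on $[0,2-\nu]$.

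*Proof.* Let $z=\gamma-2c(a)$. Differentiation gives
$$z'=\tau(2a'-1),\qquad n'=\frac{a'z}{a^2c(a)} .$$
The function $a'$ is nonincreasing and equals $1/2$ at most once. Hence $z$ first increases strictly and then decreases strictly, where one phase may be absent. Since $z(0)\ge0=z(p_0)$, the function $z$ is positive on $(0,p_0)$ and negative beyond $p_0$. Substitution gives $n(p_0)=\nu$.

The domain of $\gamma$ is bounded only when $k>1$. At its endpoint $\bar p$ we have $a=1$, so $2-\bar p=n(\bar p)<\nu$. ∎

### C. The track and its swept area

Put
$$x_O=\ell-h,\qquad X=x_O+c_0,\qquad \bar\ell=\ell-h/2,\qquad E=\int_0^{p_0}e_0(p)\,dp .$$
Under Assumption 1, Lemmas 1 and 3 give $X\ge k+1$. One quarter of the track consists of three pieces.

1. A *bank run* at heading $0$, along $x=\ell-c(b)$, from $y=0$ to $y=\nu-b$.
2. The *arc*, flown at heading $\vartheta(p)$,
$$(x,y)=\big(x_O+\gamma(p)-c(a(p)),\ \nu+p-a(p)\big),\qquad p_1\le p\le p_0 .\tag{7}$$
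3. A straight *half-leg* at heading $\vartheta_0$, from $(X,a_0)$ to the line $x=0$.

The right side of (7) is constant for $0\le p\le p_1$, so the pieces join. Along the arc, $dy=(1-a')dp$ and $dx=-\tau\,dy$, in agreement with the stated heading.

Extend this curve by reflection in the line $y=0$ and by point reflection in the end of the half-leg, and repeat. Traverse the result upward, with the corresponding reflected headings. We call the resulting motion $\xi^*$.

During the bank run and the arc, the patroller moves upstream by
$$D=\frac{k(\nu-b)}{1+k}+\int_{p_1}^{p_0}\frac{k\cos\vartheta(p)}{1+k\cos\vartheta(p)}\,(1-a'(p))\,dp .$$
During the half-leg it moves upstream by $X\cot\vartheta_0\le0$.

**Proposition 1.** Suppose that Assumption 1 holds. Per quarter period, the area of $S$ swept by the doubly infinite track exceeds the price by at least $\nu\bar\ell-E$.

*Proof.* The track is continuous and rises monotonically, so each horizontal section of its unit neighborhood is an interval. It therefore suffices to find two curves in $S$, each a graph over $y$ within distance 1 of the track, and to compute the area between them.

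Along the legs we take the two parallels at distance 1. On the inside of the turn, these meet at $O=(x_O,0)$. On the outside we use the segment $x=\ell$, $0\le y\le\nu$, followed by the curve $(x_O+\gamma(p),\nu+p)$, $0\le p\le p_0$, and their reflections.

Let $\Lambda=\int_0^{p_0}\sqrt{1+\tau^2}\,dp$. By Green's formula, the area per quarter is that of a sector with vertex $O$ plus that of a rectangle of width 2:
$$\tfrac12\nu h+\tfrac12\int_0^{p_0}[\gamma+(p+\nu)\tau]\,dp+\frac{2X}{a_0}=\tfrac12\nu h+E+\Lambda+\frac{2X}{a_0}.$$

The prices follow from the equality case of Lemma 2. The bank run costs $(\nu-b)g(0)=(\nu-b)h$. The half-leg costs $(p_0a_0+2c_0^2)X/a_0=2X/a_0-\nu X$. For the arc we use the identity
$$(\gamma+p\tau)a'=(\gamma a-p\,c(a))'+\sqrt{1+\tau^2}.$$
It shows that the arc costs
$$\int_0^{p_0}(\gamma+p\tau)(1-a')\,dp=\big[2E+2\Lambda-\nu(h-2c_0)\big]-\big[\nu c_0-hb+\Lambda\big].$$
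The total price is $2E+\Lambda+\nu c_0+2X/a_0-\nu X$. Subtracting it from the area gives $\nu\bar\ell-E$. ∎

### D. Selection of the parameters

We require the swept area to match the price, and the patroller to keep its station:
$$E=\nu\bar\ell,\qquad D+X\cot\vartheta_0=0.\tag{8}$$

**Proposition 2.** Suppose that Assumption 1 holds. Then (8) has a solution in $\Theta$ with $h>2$. Every such solution has $\nu>0$.

*Proof.* We apply the Poincaré–Miranda theorem [11]: two continuous functions on a rectangle have a common zero if each has opposite weak signs on its own pair of opposite sides. The coordinates are $(\vartheta_0,\eta/\bar\eta)$, and the functions are
$$f_1=\min\{h-2,\ E-\nu\bar\ell\},\qquad f_2=D+X\cot\vartheta_0 .$$

If $\eta=0$, then $\nu=b=0$. The concave function $j=2a-p$ vanishes at $0$ and at $p_0$. With $z=\gamma-2c(a)$,
$$h-2=z(0)=-\int_0^{p_0}\tau j'\,dp=\int_0^{p_0}\tau'j\,dp\ge0 .$$
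Lemma 4 then gives $E\ge0$, so $f_1\ge0$. If $\eta=\bar\eta$, then $h\le g(0)=2$, so $f_1\le0$.

If $\cos\vartheta_0=0$, all headings lie in $[0,\pi/2]$, and $f_2\ge0$. For the opposite side, note that $y$ rises by $a_0$ during the bank run and the arc, so $D\le a_0k/(1+k)$. Since $a_0\le\min\{1,k\}$, on that side
$$X|\cot\vartheta_0|\ge(k+1)\min\Big\{\frac k2,\frac{k}{(1+k)^2}\Big\}\ge\frac{a_0k}{1+k}.$$
Thus $f_2\le0$ there.

At a common zero we have $h\ge2$ and $E\ge\nu\bar\ell$, with at least one equality. If $h=2$, then $n(p)\ge-p$, so $n>0$ on $(0,p_0]$ by Lemma 4. By (6), this implies $E<\nu(1-c_0)\le\nu\bar\ell$, a contradiction. Hence $h>2$ and (8) holds. Finally, $E>0$ by Lemma 4, so $\nu>0$. ∎

## IV. AN UPPER BOUND ON THE SWEPT AREA

Throughout this section, Assumption 1 holds and the parameters are as in Proposition 2. We fix an arbitrary track on $[0,T]$.

### A. A local expression for the area

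Define the unfolded height $\tilde y(t)=y(0)+\int_0^t|\dot y|$.

**Lemma 5.** There is a Lipschitz curve $(t,\alpha,\beta)$, with nondecreasing coordinates, from $(0,\tilde y(0)-1,\tilde y(0)-1)$ to $(T,\tilde y(T)+1,\tilde y(T)+1)$, along which $|\alpha-\tilde y|\le1$, $|\beta-\tilde y|\le1$ and
$$A_T\le\int m_+\,d\beta+m_-\,d\alpha .$$
Here $x$ and $\tilde y$ are evaluated at $t$, and
$$m_+=\min\{\ell,\ x+c(\beta-\tilde y)\},\qquad m_-=\min\{\ell,\ -x+c(\alpha-\tilde y)\}.$$

*Proof.* We first show that replacing $y$ by $\tilde y$ does not reduce the swept area. Use open disks of radius $1+\varepsilon$, and fix a vertical line. The disks cut it in intervals with centers $y(t)$, or $\tilde y(t)$, and with the same half-lengths $r_t$ in both cases. If two unfolded intervals lie in a component $J$ of their union, then
$$|y(t)-y(t')|+r_t+r_{t'}\le|\tilde y(t)-\tilde y(t')|+r_t+r_{t'}\le|J| .$$
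The original intervals belonging to $J$ therefore cover length at most $|J|$. Sum over $J$, integrate over the lines in $S$, and let $\varepsilon\downarrow0$.

At height $\beta$, the right edge of the unfolded region is at
$$\max\{x(t)+c(\beta-\tilde y(t)):\ |\beta-\tilde y(t)|\le1\}.$$
Let $t_+(\beta)$ be the largest maximizer. We claim that $t_+$ is nondecreasing. Otherwise there are $\beta<\beta'$ with $t=t_+(\beta')<t'=t_+(\beta)$. All four arguments below lie in $[-1,1]$, and the concavity of $c$ gives
$$c(\beta-\tilde y(t))+c(\beta'-\tilde y(t'))\ge c(\beta-\tilde y(t'))+c(\beta'-\tilde y(t)).$$
Thus $t'$ is also a maximizer at $\beta'$, a contradiction. The left edge likewise gives a nondecreasing function $t_-(\alpha)$.

Complete the graphs of $t_\pm$ by filling in their jumps, including jumps from $0$ and to $T$ at the ends. The two distance constraints persist because $\tilde y$ is monotone. Now let $t$ increase. Whenever one or both completed graphs contain an interval at the current $t$, traverse the $\alpha$-interval and then the $\beta$-interval. Parametrized by $t+\alpha+\beta$, this curve is Lipschitz. The stated integral equals the area in $S$ between the two edges. ∎

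Along this curve define
$$\sigma=\beta-\alpha\in[-2,2],\qquad w=\frac{\alpha+\beta}{2}-\tilde y\in[-1,1],$$
and define the *gain* $G$ by
$$dG=m_+\,d\beta+m_-\,d\alpha-\kappa\,dt-\mu\,dy .$$
Inequalities between differentials are meant almost everywhere along the curve. The substitution $x\to-x$, $\alpha\leftrightarrow\beta$ preserves $G$ and $w$ and reverses $\sigma$, so the two signs of $\sigma$ are symmetric.

**Lemma 6.** Let $0\le\epsilon\le\nu$ and $p=\sigma-\nu+\epsilon$. Wherever $0<p\le2-\nu$,
$$d\big(px+\gamma(p)w\big)-dG\ \ge\ e_\epsilon(p)\,(d\alpha+d\beta).\tag{9}$$

*Proof.* We have
$$d(px+\gamma w)=p\,dx-\gamma\,d\tilde y+\big(x-\tau w+\tfrac\gamma2\big)d\beta+\big(-x+\tau w+\tfrac\gamma2\big)d\alpha .$$
By (4) and $\gamma\le g$, the first two terms sum to at least $-\kappa\,dt-\mu\,dy$.

Next use $c(s)+\tau s\le\sqrt{1+\tau^2}$, where equality holds only for $s=a(p)$. Taking $s=\beta-\tilde y=\sigma/2+w$ shows that the coefficient of $d\beta$ is at least $x+c(\beta-\tilde y)+e_\epsilon$. Taking $s=\tilde y-\alpha=\sigma/2-w$ shows that the coefficient of $d\alpha$ is at least $-x+c(\alpha-\tilde y)+e_\epsilon$. ∎

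### B. A potential for small $|\sigma|$

Let $\bar\tau(p)=(h-\gamma(p))/p$ be the mean of $\tau$ on $[0,p]$. It is positive and increasing. Integrate the first expression in (6) by parts, and bound arc length below by chord length. This gives
$$\frac1p\int_0^pe_\epsilon\ \le\ h-\frac{\gamma(p)}2+\frac{\nu-\epsilon}{2}\,\bar\tau(p)-\sqrt{1+\bar\tau(p)^2}.\tag{10}$$

**Lemma 7.** For $0<\epsilon\le\nu$,
$$\int_\epsilon^{p_0}e_\epsilon\ >\ (\nu-\epsilon)\bar\ell+\epsilon\,[\bar\tau(\nu)-\bar\tau(\epsilon)].\tag{11}$$
Consequently, $n$ has a zero $\sigma_1\in(\nu,p_0)$.

*Proof.* Since $a(p)\le p+\nu$ and $\nu<0.49$,
$$\bar\tau(\nu)\le\frac{c(\nu)-c(2\nu)}{\nu}=\frac{3\nu}{c(\nu)+c(2\nu)}<1.4 .$$
Also $h\le9/4$ and $\ell+c_0\ge3+a_0+c_0\ge4$. It follows that
$$\bar\ell\ge h-1-c_0+\bar\tau(\nu).\tag{12}$$
By (6), (8) and (10),
$$\int_\epsilon^{p_0}e_\epsilon=E-\int_0^\epsilon e_0-\frac\epsilon2(\gamma(\epsilon)-2c_0)\ \ge\ \nu\bar\ell-\epsilon\Big[h-1-c_0+\frac\nu2\bar\tau(\epsilon)\Big].$$
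Now (12) and $\nu<2$ give (11).

For $\epsilon=\nu$, inequality (11) says that $\int_\nu^{p_0}\tau n<0$. Since $\nu<p_0$, Lemma 4 gives $n(\nu)<0<n(p_0)$. ∎

Extend $\gamma$ evenly and $\bar\tau$ oddly. For $\sigma\ne0$ put $u=x-\bar\tau(\sigma)w$, and let $\bar u$ be the point of $[-\bar\ell,\bar\ell]$ nearest to $u$. For $|\sigma|\le\sigma_1$ define
$$\Psi=\operatorname{median}\{hw-\bar\ell\sigma,\ \ \sigma x+\gamma(\sigma)w,\ \ hw+\bar\ell\sigma\}.$$
Thus $\Psi=hw+\sigma\bar u$ for $\sigma\neq 0$, and $\Psi=hw$ for $\sigma=0$.

**Lemma 8.** Wherever $|\sigma|\le\sigma_1$, we have $dG\le d\Psi$.

*Proof.* Two Lipschitz functions have the same derivative almost everywhere on the set where they agree, so we may check each branch separately. On $\{\sigma=0\}$ we have $d\alpha=d\beta$ and $m_++m_-\le2$. Then (4) and $h\le g(0)$ give
$$d\Psi-dG\ge(h-2)\,d\beta\ge0.\tag{13}$$

Let $0<\sigma\le\sigma_1$, and note that $e_\nu\ge0$ on $(0,\sigma]$. If $|u|\le\bar\ell$, Lemma 6 with $\epsilon=\nu$ applies.

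If $u>\bar\ell$, then
$$d\Psi=-h\,d\tilde y+\ell\,d\beta+(h/2-\bar\ell)\,d\alpha .$$
By (4) and $m_+\le\ell$, it remains to show that $m_-\le h/2-\bar\ell$. Write $\bar\tau=\bar\tau(\sigma)$ and $s=\sigma/2-w$. Then
$$m_-+\bar\ell\le c(s)-\bar\tau w=c(s)+\bar\tau s-\frac{h-\gamma(\sigma)}2\le\sqrt{1+\bar\tau^2}-\frac{h-\gamma(\sigma)}2\le\frac h2 .$$
The last step is (10) with $\epsilon=\nu$, whose left side is nonnegative.

If $u<-\bar\ell$, the coefficients of $d\alpha$ and $d\beta$ are exchanged. The same calculation with $s=\sigma/2+w$ then bounds $m_+$. ∎

### C. Excursions

An *excursion* is a maximal open parameter interval on which $|\sigma|>\nu$, provided that the maximum $\sigma_m$ of $|\sigma|$ on it exceeds $\sigma_1$. There are finitely many, because $\sigma$ is Lipschitz and $\sigma_1>\nu$. Since $\sigma$ vanishes at both ends of the curve, $|\sigma|=\nu$ at both ends of each excursion.

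**Lemma 9.** Over each excursion, $\Delta G\le\Delta\Psi$. The inequality is strict if $\sigma_m<2a_0$.

*Proof.* By symmetry assume $\sigma>\nu$. Then $\Delta\Psi=h\Delta w+\nu\Delta\bar u$. Because $d\alpha+d\beta\ge|d\sigma|$, Lemma 6 with $\epsilon=0$ gives
$$\Delta G\le h\Delta w-2\int_0^{\sigma_m-\nu}e_0 .$$
This proves the strict inequality when $\Delta\bar u\ge0$. If $\sigma_m\ge2a_0$, the integral is at least $E=\nu\bar\ell$, and the claim follows from $\Delta\bar u\ge-2\bar\ell$.

Suppose now that $\Delta\bar u<0$ and $\sigma_1<\sigma_m<2a_0$. On $[\sigma_1,p_0]$, the function $p+n(p)$ increases from $\sigma_1$ to $2a_0$. Choose $p_m$ with $p_m+n(p_m)=\sigma_m$, and set $\epsilon=\nu-n(p_m)\in(0,\nu)$.

During the excursion, $p=\sigma-\nu+\epsilon$ stays in $[\epsilon,p_m]$ and travels from $\epsilon$ to $p_m$ and back. By Lemma 4, $e_\epsilon\ge0$ on $[\epsilon,p_m]$ and $e_\epsilon\le0$ on $[p_m,p_0]$. At the two ends of the excursion,
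$$px+\gamma(p)w=hw+\epsilon u+\epsilon[\bar\tau(\nu)-\bar\tau(\epsilon)]w .$$
Lemmas 6 and 7, together with $|\Delta w|\le2$, give
$$\begin{aligned}\Delta G&\le h\Delta w+\epsilon\Delta u+2\epsilon[\bar\tau(\nu)-\bar\tau(\epsilon)]-2\int_\epsilon^{p_0}e_\epsilon\\&<h\Delta w+\epsilon\Delta u-2(\nu-\epsilon)\bar\ell .\end{aligned}$$
The map $u\mapsto\bar u$ is nondecreasing and 1-Lipschitz, so $\Delta\bar u<0$ implies $\Delta u\le\Delta\bar u$. Also $-2\bar\ell\le\Delta\bar u$. The last line is therefore at most $h\Delta w+\nu\Delta\bar u$. ∎

**Theorem 1.** Suppose that Assumption 1 holds, and let the parameters be as in Proposition 2. Then every track satisfies, for every $T\ge0$,
$$A_T\le\kappa T+\mu\,[y(T)-y(0)]+2h .$$

*Proof.* Apply Lemma 9 on the excursions and Lemma 8 between them. The curve starts with $\Psi=-h$ and ends with $\Psi=h$, so the total gain is at most $2h$. Lemma 5 completes the proof. ∎

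## V. SOLUTION OF PROBLEM P

We can now state the main result.

**Theorem 2.** Let $k>0$ and $\ell\ge k+3$. Then (8) has a solution in $\Theta$ with $h>2$, and for any such solution:

i) The motion $\xi^*$ is a periodic patrol, it solves Problem P, and
$$P^*=\frac{1+k\cos\vartheta_0+(1-\eta)k^2}{\ell\sqrt{1+k^2+2k\cos\vartheta_0}} .\tag{14}$$

ii) No periodic patrol whose velocity takes only finitely many values is optimal.

*Proof.* Existence is Proposition 2.

Proof of i): Theorem 1 and $y(T)=T+o(T)$ give $P(\xi)\le(\kappa+\mu)/(2\ell)$ for every patrol. This number is the right side of (14). The second equation in (8) makes $\xi^*$ periodic, so its price per unit time is $\kappa+\mu$. By Proposition 1 and the first equation in (8), it sweeps area at least at that rate.

Proof of ii): Suppose that such a patrol is optimal. Projection onto $S$ leaves it with finitely many velocities. Extend it to all times. The construction of Lemma 5 then gives a curve along which $x$, $\sigma$ and $w$ are periodic. By optimality, the gain over a period is nonnegative.

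First suppose that $|\sigma|\le\sigma_1$ everywhere, or that $|\sigma|>\nu$ everywhere. Integrate (9), and its mirror image, over a period. In the first case use $\epsilon=\nu$, with (13) on $\{\sigma=0\}$. In the second case use $\epsilon=0$. Equality must hold throughout. Hence $\alpha$ and $\beta$ can move only when $|\sigma|=\sigma_1$ in the first case, or $|\sigma|=2a_0$ in the second. Thus $\sigma$ is constant, and (4) is an equality for a fixed $p\neq0$. This $p$ maximizes the left side of (4), so $dx=g'(p)\,d\tilde y$. That contradicts the periodicity of $x$.

In the remaining case there is an excursion, say with $\sigma>\nu$. Lemmas 8 and 9 must give equalities over a period. It follows that $\sigma_m\ge2a_0$, that (9) with $\epsilon=0$ is an equality on the excursion, and that
$$\int e_0\,(d\alpha+d\beta)=2E$$
there. The ascent to $\sigma=2a_0$ and the return each contribute at least $E$, so $\alpha$ is constant during the ascent.

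The equality conditions in Lemma 6 now give $\beta-\tilde y=a(p)$ for almost every value of $p$ on the ascent. By monotonicity and continuity, $\tilde y=\alpha+\nu+p-a(p)$ throughout it. They also give $dx=g'(p)\,d\tilde y$. The unfolded track thus contains a translate of the strictly convex arc (7). This is impossible with finitely many velocities. ∎

The theorem determines the first correction to Washburn's bound (1).

**Corollary 1.** Let $E_\infty(k)>0$ be the value of $E$ at $(\vartheta_0,\eta)=(\pi/2,0)$. For fixed $k$, as $\ell\to\infty$,
$$P^*=\frac{\sqrt{1+k^2}}{\ell}-\frac{kE_\infty(k)}{2\ell^2}+o(\ell^{-2}).$$

*Proof.* The functions $E$ and $D$ are continuous on $\Theta$ and do not depend on $\ell$. By (8), $\nu$ and $\cos\vartheta_0$ are $O(1/\ell)$, and $\ell\nu\to E_\infty(k)$. With $\bar q=\sqrt{1+k^2}$, formula (14) can be written as
$$\ell P^*=\bar q+\frac{(\bar q-q_0)^2}{2q_0}-\frac{k\nu}{2\sin\vartheta_0}.$$
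The middle term is $O(\ell^{-2})$. ∎

For equal speeds, the limiting profile is the parabola $\gamma(p)=(6-p^2)/(2\sqrt2)$, with $p_0=\sqrt2$. This gives
$$E_\infty(1)=\frac23-\frac{\log(1+\sqrt2)}{\sqrt2}.$$

## VI. APPLICATION TO OTHER VEHICLE AND SENSOR MODELS

The example in [1] has a turn-rate limit and an imperfect sensor. We consider these two features separately, keeping the uniform stream of constant-velocity intruders.

**Proposition 3.** In the setting of Theorem 2, suppose that $\kappa>k$. Then $\xi^*$ is also optimal for a Dubins vehicle of speed $k$ with turn-rate limit at least $(1+k)^2/(\kappa-k)$. If $k\ge3/2$, then $\kappa\ge1.2k$, so a limit of $5(1+k)^2/k$ suffices.

*Proof.* We need only check feasibility. Since $p_1=0$, the heading is continuous. On the arc, (3) and (7) give
$$dt=\frac{\kappa(1-\hat a')}{(k+\cos\vartheta)^2}\,d\vartheta\ge\frac{\kappa-k}{(1+k)^2}\,d\vartheta .$$
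For $k\ge3/2$, Lemma 1 gives $q_0>3/2$ and $\eta<1/6$. Hence $\kappa/k=2(1-\eta)\sqrt{1-\sin^2\vartheta_0/q_0^2}>1.2$. ∎

Now let detection occur at rate $r(\varrho)$ at distance $\varrho$. Define $P$ by (2), with
$$A_T=\int_S\Big[1-\exp\Big(-\int_0^Tr(|\Gamma(t)-\omega|)\,dt\Big)\Big]d\omega .$$
Put
$$\bar r(x)=\int_{\mathbb R}r\big(\sqrt{x^2+y^2}\big)\,dy,\qquad Q(q)=q\int_{\mathbb R}\big(1-e^{-\bar r(x)/q}\big)\,dx .$$
The continuous nondecreasing function $Q$ is Koopman's sweep rate for a straight track of speed $q$.

**Proposition 4.** Let $r\ge0$ be continuous and nonincreasing, with $0<\int_{\mathbb R^2}r(|z|)\,dz<\infty$. Then for all $k,\ell>0$, every patrol satisfies
$$P(\xi)\le Q\big(\sqrt{1+k^2}\big)/(2\ell).$$
For fixed $k$ and $r$, the back-and-forth patrol attains this bound up to a factor $1-o(1)$ as $\ell\to\infty$.

*Proof.* Let $\Pi$ be the finite measure on $(0,\infty)$ with $\Pi[\varrho,\infty)=r(\varrho)$. Take a Poisson process $(t_j,R_j)$ on $[0,T]\times(0,\infty)$ with intensity $dt\,\Pi(dR)$. Then $A_T$ is at most the expected area of the union of the disks with centers $\Gamma(t_j)$ and radii $R_j$.

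Bezdek and Connelly [12] proved that the area of a union of finitely many planar disks does not decrease if the centers are rearranged so that no pairwise distance decreases. We may therefore straighten the track, preserving its length $\Lambda_T$.

Fix $M>0$. On each line parallel to the straightened track, apply Jensen's inequality over the segment that extends $M$ beyond both ends. Outside these segments use $1-e^{-z}\le z$. This gives
$$\frac{A_T}{T}\le Q\Big(\frac{\Lambda_T+2M}{T}\Big)+\int_{|z|>M}r(|z|)\,dz .$$
Since $|\dot\Gamma|^2\le1+k^2+2\dot\xi_2$, the Cauchy–Schwarz inequality gives $\limsup\Lambda_T/T\le\bar q=\sqrt{1+k^2}$. Let $T\to\infty$ and then $M\to\infty$.

For the lower bound, set $r$ to zero beyond distance $M$. The back-and-forth track has speed $\bar q$. Remove from each leg two end portions whose lengths depend only on $k$ and $M$. The rectangles of half-width $M$ around the remaining segments are then disjoint and lie in $S$, and their points receive the full exposure of a straight track. The removed fraction is $O(1/\ell)$. Let $\ell\to\infty$ and then $M\to\infty$. ∎

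The Poisson scan rate used in [1] satisfies the hypotheses of Proposition 4.

## VII. CONCLUSIONS

For a definite-range sensor and $L\ge2R(3+V/U)$, we have found a globally optimal channel patrol and its detection probability. Periodic patrols with piecewise constant velocity are never optimal in this range. The solution gives a nonconvex search problem with a known global optimum, against which sampling and discretization methods can be tested.

We have not determined the optimum for $\max\{1,V/U-1\}<L/(2R)<V/U+3$, and we do not claim uniqueness. For imperfect sensors, our result is sharp only to leading order in wide channels.

## APPENDIX

**Proof of Lemma 1.** On $\Theta$ we have $|\cos\vartheta_0|\le k/2$ and $k|\cos\vartheta_0|<1$. Hence $k+\cos\vartheta_0>0$, $c_0>0$ and $q_0\ge1$. The last inequality gives $\bar\eta\le1/(2+k)<1/2$, so $\kappa>0$. The inequality $\bar\eta k^2\le1$ is equivalent to $q_0\ge k-1$, which always holds.

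Since $k/(1+k)^2\le1/4$,
$$\rho^2=1-\frac{2k(1-\cos\vartheta_0)}{(1+k)^2}\ge1-\frac12\cdot\frac54=\frac38 .$$
It follows that $k\bar\eta<0.241$ and $\delta<1/4$. Since $a_0\le k$, we get $\nu\le2k\bar\eta<0.49$.

From $g(0)=\mu+\kappa/(1+k)$ we obtain
$$(1+k)q_0\,[g(0)-2]=(1+k-q_0)^2-\eta k\,[(1+k)^2-q_0^2],$$
which is the formula in ii).

Finally, $\delta\le c_0$ is equivalent to
$$(1+k-q_0)^2\le(1+k)(1+k\cos\vartheta_0).$$
The right side is at least $(1+2k)/(1+k)\ge1$, which settles the case $q_0\ge k$. If $q_0<k$, then $2k|\cos\vartheta_0|>1$, which forces $k>2$. Because $q_0^2\ge k^2-1$, the left side is then at most $(3-\sqrt3)^2<5/3\le(1+2k)/(1+k)$. ∎

**Proof of Lemma 3.** If $\kappa\ge k$, then $p_-=p_+=0$, and (5) is immediate.

Let $\kappa<k$. As $p_1$ increases from $p_-$ to $p_+$, the number $b$ decreases strictly to 0. The function $a$ decreases pointwise, so $h=g(p_+)+\int_0^{p_+}\tau$ also decreases strictly.

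On $[0,p_1]$, the derivative $(g-\gamma)'$ has the sign of $p+b-\hat a(p)$. This function is convex, nonnegative at 0 and zero at $p_1$. Hence $g-\gamma$ first increases and then decreases, ending at 0, where one phase may be absent. Consequently $\gamma\le g$ if and only if $h\le g(0)$.

For $p_1=p_-$ only the increasing phase occurs, so $h>g(0)$. For $p_1=p_+$ only the decreasing phase occurs, so $h<g(0)$.

Take the smallest $p_1\in[p_-,p_+]$ for which both $h\le g(0)$ and $b\le\nu$. One of these is an equality, which gives (5). The choice is continuous for $\kappa<k$, because $b$ and $h$ are jointly continuous and strictly monotone in $p_1$. It is continuous at $\kappa=k$, because $p_+=\sqrt{k^2-\kappa^2}\to0$ there. ∎
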